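# Exact Dimension-Free Limits of Matrix-Free Adaptive Learning and the Role of Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast and how accurately time-varying parameters can be learned from noise-free, persistently exciting data by a learner that only multiplies vectors by the current regressor. Performance is measured in the worst case over all regressors with a given excitation window and level, uniformly in the dimensions. For parameters built from polynomials and sinusoids of known frequencies, the best exponential rate is characterized exactly by an eigenvalue problem. No deterministic learner of this kind exceeds that rate, whatever its memory or nonlinearity, provided that it is coordinate-free or forms a dimension-independent number of products. Every smaller rate is attained by an explicit linear time-invariant law with a distributed delay over one excitation window. For constant parameters, and for linearly varying parameters at normalized excitation levels up to $0.39$, the optimal rate itself is attained. In these two cases the optimal scalar linear time-invariant law is unique, and it contains a delay. Finally, the smallest $L_2$ gain from unmodeled parameter variation to estimation error is shown to be the value of a convex program over scalar filters.

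## 1. Introduction

The gradient law is the basic mechanism of adaptive estimation. It needs only products of the current regressor with vectors, and it converges exponentially under persistent excitation (PE) (Ioannou and Sun, 1996). Raising its gain does not make it arbitrarily fast, and Chitour, Mason and Prandi (2021) found the order of its worst-case rate in each fixed dimension. Estimators that store a matrix of past regressor data avoid this limitation (Kreisselmeier, 1977), at a cost quadratic in the number of parameters.

Many designs keep the inexpensive gradient signal and filter it more elaborately. Examples are multistep tracking algorithms (Benveniste, 1987) and high-order tuners (Morse, 1992). Recently, Yuan and Zhou (2026) added a delay and a first-order filter, and proved exact learning of linearly varying parameters under a regressor-dependent small-gain condition. They left systematic and less conservative synthesis open. Their work raises two further questions: what is the best that any learner of this simple kind can do, and does the best learner use a delay?

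The closest answers come from optimization. Nemirovski and Yudin (1983) introduced dimension-free lower bounds for first-order methods, and Drori and Taylor (2022) obtained exact ones. Algorithms have been synthesized from integral quadratic constraints (Megretski and Rantzer, 1997; Scherer and Ebenbauer, 2021) and from internal models of a moving optimum (Bastianello, Carli and Zampieri, 2024; Wu et al., 2025). The exponential rates in this literature rest on strong convexity at every instant, which PE does not provide. Observability for a given time-varying output matrix is a related but different question; see Berkane (2026).

This paper answers both questions under PE alone, and makes three contributions.

1. We find the exact dimension-free rate limit for the matrix-free learners of Definition 1, and approach it with explicit delay laws (Theorem 1).
2. For constant parameters, and for linear ones when the normalized excitation level is at most $0.39$, we give a delay law that attains the limit. We prove that no other scalar linear time-invariant (LTI) law does so from all initial histories (Theorem 2).
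3. We show that a convex synthesis of scalar LTI laws is minimax for tracking among all matrix-free learners (Theorem 3).

Several tools are borrowed. The windowed Cauchy–Schwarz step in Lemma 1 adapts the large sieve (Donoho and Logan, 1992). Lemma 2 adapts the resisting oracle of Nemirovski and Yudin. The gains in (7) are a state-space form of classical Nevanlinna–Pick interpolation. Proving a multiplier condition necessary by raising the dimension, as in Theorem 2(c), has a precedent in Kharitenko and Scherer (2024).

Section 2 formulates the problem, and Section 3 contains the learning laws and proofs. Section 4 evaluates the limits numerically, and Section 5 concludes.

*Notation.* We write $\partial=d/dt$, $j=\sqrt{-1}$, and $*$ for convolution. For a continuous, even, positive definite function $k$, let $\Lambda(k)$ be the largest eigenvalue of the integral operator with kernel $k(t-s)$ on $L_2(0,1)$. If a curve $v$ in a real Hilbert space satisfies $\langle v(t),v(s)\rangle=k(t-s)$, then

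$$\Big\|\int_t^{t+1}v(s)v(s)^\top ds\Big\|=\Lambda(k), \tag{1}$$

because the two operators are $JJ^*$ and $J^*J$ for $Jw=\int_0^1w(s)v(t+s)\,ds$. We use the following minimax theorem (Fan, 1953): $\min_x\sup_yF=\sup_y\min_xF$ if $F$ is continuous and affine in $x$ on a compact convex set, and concave in $y$ on a convex set. The letter $M$ denotes constants independent of the dimensions, the regressor and the parameter.

## 2. Problem and Objective Statement

Consider the system

$$\dot x=f(x,u,t)+\Phi(t)\theta(t),\qquad y:=\dot x-f(x,u,t)=\Phi(t)\theta(t), \tag{2}$$

where $x\in\mathbb R^n$ and $u$ are measured, $f$ is known, and $\theta(t)\in\mathbb R^p$ is unknown. The signal $y$ is regarded as the data.

**Assumption 1.** The regressor is piecewise continuous, $\|\Phi(t)\|\le\bar\Phi$, and $\int_t^{t+T}\Phi^\top\Phi\,ds\succeq\mu I_p$ for all $t\ge0$.

The normalized excitation level is $\rho=\mu/(T\bar\Phi^2)$, and we assume $0<\rho<1$. We rescale time and $y$ so that $T=\bar\Phi=1$; rates in the original units are obtained by dividing by $T$. With $R=I_p-\Phi^\top\Phi$ and $a=1-\rho$, Assumption 1 becomes

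$$0\preceq R(t)\preceq I_p,\qquad \int_t^{t+1}R(s)\,ds\preceq aI_p. \tag{3}$$

Let $q$ be a real monic polynomial of degree $r\ge1$ whose roots lie on the imaginary axis. The parameters to be learned exactly are the solutions of $q(\partial)\theta=0$. Thus $q=s$ describes constants, and $q=s^2$ is the case of Yuan and Zhou (2026). For a general $\theta\in C^r$, put $d=q(\partial)\theta$ and $\xi=(\theta,\dots,\theta^{(r-1)})$. In companion form,

$$\dot\xi=A\xi+Bd,\qquad\theta=C\xi.$$

Such matrices, and all scalar filters, act identically on each of the $p$ components.

**Definition 1.** A *matrix-free learner* is a causal deterministic system, specified for every $(n,p)$, that reads $y$ and outputs an estimate of $\theta(t)$. Its only access to the regressor is to multiply finitely many vectors that it generates by the current $\Phi(t)$ or $\Phi^\top(t)$. It must be of one of two types.

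* *Isotropic.* Its rules are unchanged by orthogonal changes of coordinates in $\mathbb R^n$ and $\mathbb R^p$. For all piecewise continuous $\Phi$ and $y$, its vectors and estimate are uniquely determined on every interval $[0,t]$.
* *Digital.* On each bounded interval, the number of products and of updates of its piecewise constant estimate is bounded independently of $n$, $p$ and the data.

The learner may be nonlinear and time-varying, may have unlimited memory, and may know $q$ and $\rho$. Gradient and momentum laws with scalar gains and zero initial states are isotropic. So is the law of Yuan and Zhou with scalar gains, zero initial estimates and $\hat x(0)=x(0)$. Least-squares estimators are not matrix-free.

A learner *attains the rate* $\beta$ if its error is at most $Me^{-\beta t}\|\xi(0)\|$ whenever $d=0$. It *has gain* $\gamma$ if its squared error integrated over $[0,t]$ is at most $\gamma^2\int_0^t\|d\|^2+M\|\xi(0)\|^2$, for all $t$ and all $\theta\in C^r$. Both bounds must hold for all $n$, $p$ and all regressors satisfying (3). The objective is to find the best rate, the best gain, and laws that achieve them.

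## 3. Main Results

Let $\mathcal W$ be the set of kernels

$$b(s)=\frac2a\int w(t)^\top w(t+s)\,dt,\qquad s\ge0, \tag{4}$$

where $w$ is a real vector-valued function of any finite dimension, supported in $[0,1]$, with $\|w\|_{L_2}=1$. Each $b$ is bounded and vanishes for $s\ge1$. Stacking the functions $w$ shows that $\mathcal W$ is convex, and the Rayleigh principle gives

$$\sup_{b\in\mathcal W}\int_0^1b(s)k(s)\,ds=\Lambda(k)/a. \tag{5}$$

For $\beta>0$ and $b\in\mathcal W$, we propose the learning law

$$
\begin{aligned}
z&=\hat\theta+\Phi^\top(y-\Phi\hat\theta),\\
\hat\theta(t)&=\int_0^1e^{-\beta s}b(s)\,z(t-s)\,ds-D\hat\xi(t),\\
\dot{\hat\xi}&=A\hat\xi+L(z-C\hat\xi).
\end{aligned}\tag{6}
$$

With $A_\beta=A+\beta I$, its gains are defined by

$$D=C\Big(\int_0^1b(s)e^{-A_\beta s}ds-I\Big),\qquad A_\beta^\top P+PA_\beta=C^\top D+D^\top C,\qquad L=P^{-1}D^\top. \tag{7}$$

The signal $z$ is the estimate after one gradient step, and the law averages it over one excitation window. With zero initial data, (6) is an isotropic matrix-free learner.

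Define the errors $e=\theta-\hat\theta$, $g=\theta-z$ and $\tilde\xi=\xi-\hat\xi$. When $d=0$, extend $\theta$ backward as a solution. The definition of $D$ gives $\theta(t)=\int_0^1e^{-\beta s}b(s)\theta(t-s)ds-D\xi(t)$. Hence, for $t\ge0$,

$$g=Re,\qquad e(t)=\int_0^1e^{-\beta s}b(s)g(t-s)\,ds-D\tilde\xi(t),\qquad \dot{\tilde\xi}=A\tilde\xi+L(g-C\tilde\xi). \tag{8}$$

Let $\mathcal C_\beta$ be the set of positive definite functions $k(t)=e^{-\beta|t|}\vartheta(|t|)$ with $\vartheta$ real, $q(\partial)\vartheta=0$ and $k(0)=1$. This set is convex, finite-dimensional and compact, since $|k|\le1$. Define

$$\lambda_q(\beta)=\min_{k\in\mathcal C_\beta}\Lambda(k),\qquad \beta^*=\sup\{\beta>0:\lambda_q(\beta)>1-\rho\}, \tag{9}$$

with $\beta^*=0$ if the last set is empty.

**Theorem 1.** *Under Assumption 1, the following statements hold.*

*(a) For every $0<\beta<\beta^*$ there is $b\in\mathcal W$ for which $P\succ0$. For any such $b$, the law (6) satisfies*

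$$\|e(t)\|+\|\tilde\xi(t)\|\le Me^{-\beta t}E_0+M\int_0^te^{-\beta(t-s)}\|d(s)\|\,ds, \tag{10}$$

*where $E_0=\|\xi(0)\|+\|\hat\xi(0)\|+\sup_{[-1,0)}\|z\|$.*

*(b) For every $\beta>\beta^*$ there is $c>0$ with the following property. For every matrix-free learner and every $t_f$, there are a dimension $n=p$, a regressor satisfying (3), and a nonzero solution of $q(\partial)\theta=0$ for which the error is at least $ce^{-\beta t}\|\xi(0)\|$ on $[0,t_f]$. Hence no matrix-free learner attains a rate above $\beta^*$.*

*(c) If $\beta^*=0$, then in some finite dimension there are a smooth regressor satisfying (3) and a solution of $q(\partial)\theta=0$ with $\|\theta(t)\|\equiv1$ and $\Phi\theta\equiv0$. No learner of any kind converges for both $\theta$ and $-\theta$.*

The proof uses two lemmas. The first turns PE into a dissipation inequality.

**Lemma 1.** *For every $b\in\mathcal W$ there is $c_0>0$ with the following property. If $R$ satisfies (3), $e$ is locally square integrable, and $g=Re$ is extended by zero to negative times, then*

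$$\int_0^tg^\top(e-b*g)\,ds\ \ge\ c_0\int_{t-a/4}^t\|g\|^2ds,\qquad t\ge0. \tag{11}$$

*Proof.* Translating $w$ does not change $b$. We may therefore assume that its support reaches $1$, so that $2c_0:=\int_{1-a/4}^1\|w\|^2>0$. Let $g_t=g\mathbf 1_{[0,t]}$, and let $w_i$ be the components of $w$. By (4),

$$\int_0^tg^\top(b*g)\,ds=\frac1a\sum_i\int_{\mathbb R}\|(w_i*g_t)(\tau)\|^2d\tau .$$

Put $I_\tau=[\tau-1,\tau]\cap[0,t]$. For a unit vector $v$, the Cauchy–Schwarz inequality gives

$$|v^\top(w_i*g_t)(\tau)|^2\le\int_{I_\tau}v^\top Rv\,ds\int_{I_\tau}w_i(\tau-s)^2\,e^\top Re\,ds .$$

By (3), the first factor is at most $a$. If $\tau\ge t+1-a/2$, it is at most $|I_\tau|\le a/2$. This improvement applies whenever $s\ge t-a/4$ and $\tau-s\ge1-a/4$. Maximizing over $v$, summing over $i$ and integrating in $\tau$ yields

$$\int_0^tg^\top(b*g)\,ds\le\int_0^tg^\top e\,ds-c_0\int_{t-a/4}^tg^\top e\,ds .$$

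Finally, $g^\top e\ge\|g\|^2$ because $R\succeq R^2$. ∎

The second lemma constructs regressors that hide part of the parameter.

**Lemma 2.** *Let $\theta=z+g$, where $z$ and $g$ are continuous curves on $[0,\infty)$ in a real Hilbert space $\mathcal H$ and $g(t)\neq0$. Suppose that*

$$g(t)\perp z(s)\ \ (s\le t),\qquad \langle g(t),g(s)\rangle=\|g(t)\|\|g(s)\|\,k(t-s),\qquad\Lambda(k)<a. \tag{12}$$

*For every matrix-free learner, $t_f>0$ and $\eta>0$, there are $n=p$, a linear contraction $\Xi:\mathcal H\to\mathbb R^p$, and a regressor satisfying (3), such that the error in estimating $\Xi\theta$ is at least $(1-\eta)\|g(t)\|$ on $[0,t_f]$.*

*Proof.* Take a grid $t_i=i\Delta$ in $[0,t_f]$, and define

$$E=\operatorname{span}\{z(t_i),g(t_i)\}_i,\qquad V(t)=\operatorname{span}\{z(t_i):t_i\le t\}.$$

Let $\theta'(t)$ and $z'(t)$ be the orthogonal projections of $\theta(t)$ onto $E$ and $V(t)$. Then $g'=\theta'-z'$ lies in $E$ and is orthogonal to $V(t)$. By (12), $z'(t)$ is also the projection of $z(t)$ onto $V(t)$. Uniform continuity therefore gives $\theta'\to\theta$, $z'\to z$ and $g'\to g$ uniformly on $[0,t_f]$ as $\Delta\to0$.

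Let $v=g'/\|g'\|$. On $E$, set $\Phi=I-vv^\top$ for $t\le t_f$, and $\Phi=I$ afterward. Then $R=vv^\top$ on $[0,t_f]$. For small $\Delta$, (1) and $\Lambda(k)<a$ imply (3), and $\|g'\|\ge(1-\eta)\|g\|$. On $[0,t_f]$ the data are $y=\Phi\theta'=z'$, and $\Phi(t)=\Phi^\top(t)$ fixes every vector orthogonal to $v(t)$.

Suppose that the learner is isotropic. Consider a reference run with data $z'$ and regressor $I$. The reflection that fixes $V(t)$ and negates its orthogonal complement preserves these inputs on $[0,t]$. By isotropy and uniqueness, it preserves the learner's vectors and estimate at time $t$, so they lie in $V(t)$. All products in the reference run thus agree with those formed with $\Phi$. By uniqueness, the reference run is the actual run. Its estimate is orthogonal to $v(t)$, so its error is at least $\langle v,\theta'\rangle=\|g'\|$.

Suppose instead that the learner is digital and generates at most $N$ vectors on $[0,t_f]$, estimates included. Take $p=\dim E+N$. We build an isometry $U:E\to\mathbb R^p$ during a reference run with data $Uz'$ and regressor $I$. Whenever $V(t)$ grows, map its new unit direction to a unit vector orthogonal to the previous range and to all vectors generated earlier. After time $t_f$, extend $U$ to the rest of $E$ in the same way. Each vector generated at time $t$ is then orthogonal to $Uv(t)$. The run is therefore the actual run for the parameter $U\theta'$ and the regressor $I-(Uv)(Uv)^\top$, and the same error bound follows. ∎

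*Proof of Theorem 1.* There are five steps.

*Step 1: The sets $\mathcal C_\beta$.* For a nonzero real solution $\vartheta$ of $q(\partial)\vartheta=0$, put $\vartheta_\beta=e^{\beta t}\vartheta$ and

$$k_\vartheta(s)=\frac{\int_{-\infty}^0\vartheta_\beta(t)\vartheta_\beta(t-|s|)\,dt}{\int_{-\infty}^0\vartheta_\beta(t)^2dt}. \tag{13}$$

The solution space is invariant under translation and time reversal, so $k_\vartheta\in\mathcal C_\beta$.

Conversely, the Fourier transform of any $k\in\mathcal C_\beta$ is $N(\omega)/|q(\beta+j\omega)|^2$, where $N$ is an even nonnegative polynomial of degree at most $2r-2$. Write $N(\omega)=|n_1(j\omega)|^2$ with $n_1$ real and of degree less than $r$. Then $k$ is the autocorrelation of the impulse response of $n_1(s)/q(s+\beta)$. Reversing time shows that $k$ has the form (13).

Next, let $k\in\mathcal C_\beta$ and $\delta>0$. Then $ke^{-\delta|t|}\in\mathcal C_{\beta+\delta}$. Its quadratic form at a unit function $w$ is the average, against a Cauchy density in $\omega$, of the quadratic form of $k$ at $we^{j\omega t}$. These values are at most $\Lambda(k)$ and tend to zero as $|\omega|\to\infty$. Taking for $w$ a top eigenfunction gives $\Lambda(ke^{-\delta|t|})<\Lambda(k)$. Thus $\lambda_q$ is strictly decreasing, so $\lambda_q>a$ below $\beta^*$ and $\lambda_q<a$ above it. Also $\Lambda(ke^{-\delta|t|})\le2/\delta$, so $\beta^*$ is finite.

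*Step 2: Positivity of $P$.* Let $\beta<\beta^*$. By (5) and the minimax theorem, some $b\in\mathcal W$ satisfies $\int_0^1bk>1$ for all $k\in\mathcal C_\beta$. For $0\ne\xi_0\in\mathbb R^r$, let $X(t)=e^{A_\beta t}\xi_0$ and $\vartheta_\beta=CX$, which is not identically zero. By (7),

$$\tfrac12\partial(X^\top PX)=(CX)(DX)=\vartheta_\beta\,(b*\vartheta_\beta-\vartheta_\beta).$$

Integration over $(-\infty,0]$ gives

$$\tfrac12\xi_0^\top P\xi_0=\Big(\int_0^1bk_\vartheta-1\Big)\int_{-\infty}^0\vartheta_\beta^2>0 .$$

*Step 3: The bound (10).* First let $d=0$. Multiply $e$, $g$ and $\tilde\xi$ by $e^{\beta t}$ and keep their names. Then (8) becomes

$$g=Re,\qquad e=b*g+\iota-D\tilde\xi,\qquad\dot{\tilde\xi}=A_\beta\tilde\xi+L(g-C\tilde\xi).$$

Here the convolution starts at time $0$. The term $\iota$ comes from the initial history, vanishes for $t>1$, and is bounded by $ME_0$. Since $\|R\|\le1$, Gronwall's inequality gives $\|g\|\le ME_0$ on $[0,1]$. For $W=\frac12\tilde\xi^\top P\tilde\xi$, (7) yields

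$$\dot W=(C\tilde\xi)^\top D\tilde\xi+(D\tilde\xi)^\top(g-C\tilde\xi)=g^\top D\tilde\xi .$$

Substituting into Lemma 1, we obtain

$$W(t)+c_0\int_{t-a/4}^t\|g\|^2ds\le W(0)+\int_0^1|g^\top\iota|\,ds\le ME_0^2. \tag{14}$$

This bounds $\tilde\xi$. It also bounds $b*g$, since a unit interval is covered by $\lceil4/a\rceil$ intervals of length $a/4$. Hence $e$ is bounded by $ME_0$, and undoing the scaling proves (10) for $d=0$.

For general $d$, the forced part of $\theta$ is the integral over $s$ of the signals $Ce^{A(t-s)}Bd(s)\mathbf 1_{t\ge s}$. Each is an unforced solution presented from time $s$ to a learner at rest. The bound just proved is uniform in the starting time, so linearity gives (10). This proves (a).

*Step 4: The lower bound.* Let $\beta>\beta^*$. By Step 1, there is a solution $\vartheta$ with $\Lambda(k_\vartheta)<a$ and $\int_{-\infty}^0\vartheta_\beta^2=1$. In $\mathcal H=L_2(0,\infty)$, with variable $\ell$, define

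$$\theta(t)(\ell)=e^{-\beta\ell}\vartheta(t-\ell),\qquad z(t)=\theta(t)\mathbf 1_{\ell\le t},\qquad g(t)=\theta(t)\mathbf 1_{\ell>t}.$$

Then $q(\partial)\theta=0$ and $g(t)(\ell)=e^{-\beta t}\vartheta_\beta(t-\ell)\mathbf 1_{\ell>t}$. Thus $\|g(t)\|=e^{-\beta t}$, and (12) holds with $k=k_\vartheta$. Lemma 2 gives an error of at least $\frac12e^{-\beta t}$. The contraction $\Xi$ preserves the equation and does not increase $\|\xi(0)\|$. This proves (b).

*Step 5: The case $\beta^*=0$.* Take minimizers in (9) and let $\beta\to0$. The corresponding solutions are bounded on $[0,1]$, so a subsequence converges to a solution $\vartheta$. The function $k(t)=\vartheta(|t|)$ is positive definite, with $k(0)=1$ and $\Lambda(k)\le a$.

Being bounded on $[0,\infty)$, $\vartheta$ is a trigonometric polynomial. There are therefore $t_i\to\infty$ with $\vartheta(t_i+\cdot)\to\vartheta$. Positive definiteness gives $|k(t_i+t)-k(t)|^2\le2(1-k(t_i))\to0$, so $k=\vartheta$ on all of $\mathbb R$. By Bochner's theorem, $k(t)=\sum_i\nu_i\cos\omega_it$ with $\nu_i\ge0$ and $q(j\omega_i)=0$. The curve

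$$v(t)=\big(\sqrt{\nu_i}\cos\omega_it,\ \sqrt{\nu_i}\sin\omega_it\big)_i \tag{15}$$

satisfies $v(t)^\top v(s)=k(t-s)$. By (1), $\Phi=I-vv^\top$ satisfies (3), and $\theta=v$ proves (c). ∎

For constant and linear parameters, the optimal law can be identified completely.

**Theorem 2.** *Let Assumption 1 hold and let $q=s^r$ with $r\in\{1,2\}$. If $r=2$, assume $\rho\le1-e^{-1/2}\approx0.393$. Put $k_\beta(t)=(1-(r-1)\beta|t|)e^{-\beta|t|}$.*

*(a) For $r=1$,*

$$\beta^*=\kappa\tan\frac\kappa2,\qquad\text{where }\ \frac{\sin\kappa}{\kappa}=1-\rho,\quad0<\kappa<\pi. \tag{16}$$

*For $r=2$, $\beta^*$ is the unique solution in $(0,1]$ of $\Lambda(k_\beta)=1-\rho$.*

*(b) Set $\beta=\beta^*$. Let $w$ be the positive unit top eigenfunction for $k_\beta$, and define $b$ by (4). Let $m=0$ if $r=1$, and $m=\int_0^1se^{-\beta s}b(s)\,ds$ if $r=2$. With $z$ as in (6), the law*

$$\hat\theta(t)=\int_0^1e^{-\beta s}b(s)z(t-s)\,ds-\beta m\,\zeta(t),\qquad\dot\zeta=\beta(z-\zeta) \tag{17}$$

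*has $\|e(t)\|$ bounded by the right side of (10) with $\beta=\beta^*$, where $\zeta(0)$ replaces $\hat\xi(0)$ in $E_0$. For $r=2$, the same bound holds for the error of the rate estimate $\hat v=\beta(\hat\theta-\zeta)$.*

*(c) Write (17) as $\hat\theta=h_**z$. Let $\hat\theta=h*z$ be any other law with a real causal scalar kernel such that $\int h=1$, $\int th=0$ if $r=2$, and $\int e^{\beta't}|h|<\infty$ for all $\beta'<\beta^*$. Then, for some $\beta'<\beta^*$, some finite $p$ and some smooth regressor satisfying (3), its error equation $e=h*(Re)$ has a solution with $\|e(t)\|\ge e^{-\beta't}$ for all $t$.*

*Proof.* *Step 1: The rates.* For $r=1$, $\mathcal C_\beta=\{k_\beta\}$. If $\beta=\kappa\tan(\kappa/2)$, direct integration shows that $\cos\kappa(t-\frac12)$ is an eigenfunction with eigenvalue $2\beta/(\beta^2+\kappa^2)=\sin\kappa/\kappa$. For a kernel that is positive almost everywhere, the top eigenvalue is simple and is the only one with a positive eigenfunction (Jentzsch's theorem). This gives (16).

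For $r=2$, the Fourier transform of $(1-c\beta|t|)e^{-\beta|t|}$ is

$$\frac{2\beta\,[(1-c)\beta^2+(1+c)\omega^2]}{(\beta^2+\omega^2)^2}. \tag{18}$$

Hence $\mathcal C_\beta$ corresponds to $|c|\le1$. For $\beta\le1$ these kernels are positive on $|t|<1$ and decrease with $c$, so $\lambda_q(\beta)=\Lambda(k_\beta)$. This value is continuous, strictly decreasing, and tends to $1$ as $\beta\to0$. The Schur test gives

$$\Lambda(k_1)\le\max_{0\le t\le1}\big[te^{-t}+(1-t)e^{-(1-t)}\big]=e^{-1/2}\le a .$$

This proves (a).

*Step 2: Attainment.* By the choice of $w$, $\int_0^1bk_\beta=1$. For $r=1$, this says that (17) reproduces constants. Step 3 of Theorem 1 then applies with $D=0$ and $W=0$.

For $r=2$, it says that $\int_0^1e^{-\beta s}b=1+\beta m$, where $m>0$. Hence, for every linear $\theta$, the signals $z=\hat\theta=\theta$ and $\zeta_*=\theta-\dot\theta/\beta$ satisfy (17). Let $\tilde\zeta=\zeta_*-\zeta$. After scaling by $e^{\beta t}$,

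$$e=b*g+\iota-\beta m\tilde\zeta,\qquad\dot{\tilde\zeta}=\beta g .$$

Thus (14) holds with $W=\frac12m\|\tilde\zeta\|^2$, and the rest of that step is unchanged. Finally, $\dot\theta-\hat v=\beta(e-\tilde\zeta)$.

*Step 3: Uniqueness.* Keep $\beta=\beta^*$. Consider even functions $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$, with $\int\psi=0$ if $r=2$, and set

$$L_1(\psi)=\int_0^\infty e^{\beta t}h\psi\,dt,\qquad L_2(\psi)=\int_0^1b\psi\,dt .$$

The moment conditions on $h$ give $\int_0^\infty e^{\beta t}hk_\beta=1$.

We claim that some $\psi$ satisfies $L_1(\psi)>\max\{0,L_2(\psi)\}$. Otherwise a convex combination of $L_1$ and $L_1-L_2$ vanishes, so $L_1=\sigma L_2$. Then $e^{\beta t}h=\sigma b+c_1$ almost everywhere, with $c_1=0$ if $r=1$. Integrate against $k_\beta$, and note that $\int_0^\infty k_\beta=0$ when $r=2$. This gives $\sigma=1$. The condition $\int h=1$ then fixes $c_1$, so $h=h_*$, a contradiction.

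Fix such a $\psi$ and let $k=k_\beta+\epsilon\psi$. The Fourier transform of $\psi$ decays rapidly, and for $r=2$ it vanishes to second order at the origin. By (18) with $c=r-1$, $k$ is positive definite for small $\epsilon>0$, and $k(0)=1$. Simplicity of the top eigenvalue gives $\Lambda(k)/a=1+\epsilon L_2(\psi)+O(\epsilon^2)$. For small $\epsilon$, therefore,

$$\alpha:=\int_0^\infty e^{\beta't}h(t)k(t)\,dt>\max\{1,\Lambda(k)/a\} \tag{19}$$

at $\beta'=\beta$. By dominated convergence, (19) also holds for some $\beta'<\beta$.

Approximate the spectral measure of $k$ by finitely supported symmetric probability measures. The resulting kernels are bounded by $1$ and converge locally uniformly. Since $e^{\beta't}h\in L_1$, (19) persists. We may thus assume $k(t-s)=v(t)^\top v(s)$, with $v$ of the form (15).

Set $R=vv^\top/\alpha$ and $\Phi=(I-R)^{1/2}$. By (1) and (19), condition (3) holds. Let $g=e^{-\beta't}v$ and $e=h*g$ on $\mathbb R$. Then $v^\top e=\alpha e^{-\beta't}$, so $Re=g$ and $\|e(t)\|\ge e^{-\beta't}$. ∎

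We now turn to parameters that do not obey the model exactly. Let $\mathcal Y$ be the space of stable real rational functions of relative degree at least $r$. For $Y\in\mathcal Y$, $\sigma\ge0$ and $b\in\mathcal W$, consider the inequality

$$2\operatorname{Re}(qY)(j\omega)-\frac{|Y(j\omega)|^2}{\gamma^2}+\sigma\Big(\int_0^1b(s)\cos\omega s\,ds-1\Big)>1,\qquad\omega\in\mathbb R\cup\{\infty\}. \tag{20}$$

This is a convex constraint on $(Y,\sigma,\sigma b,\gamma^2)$. Let $\gamma^*\in[0,\infty]$ be the infimum of the $\gamma>0$ for which it is feasible.

**Theorem 3.** *Let Assumption 1 hold. If (20) is satisfied, put $\tau=(qY)(\infty)$ and $H=1-qY/\tau$. Then the law $\hat\theta=H(s)z$, started at rest and using the signal $z$ of (6) as its estimate, has gain $\gamma$. Conversely, no matrix-free learner has gain less than $\gamma^*$.*

*Proof.* *Step 1: Sufficiency.* At $\omega=\infty$, (20) reads $2\tau>1+\sigma$. Hence $H$ is well defined, stable and strictly proper. The error equation $e=(1-H)\theta+Hg$ becomes

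$$\tau e=Yd+\tau g-(qY)g+\iota,\qquad\|\iota\|_{L_2}\le M\|\xi(0)\|.$$

Truncate $g$ and $d$ to $[0,t]$, which by causality does not affect the following $L_2$ inner products. Lemma 1 and $g^\top e\ge\|g\|^2$ give

$$2\tau\langle g,e\rangle\ge(2\tau-\sigma)\|g\|^2+\sigma\langle g,b*g\rangle .$$

Inequality (20) holds with a uniform margin $\epsilon>0$. Substituting for $e$ and using Parseval's identity, we obtain

$$2\langle g,Yd\rangle+2\langle g,\iota\rangle\ \ge\ 2\langle g,(qY)g\rangle+\sigma\langle g,b*g-g\rangle\ \ge\ (1+\epsilon)\|g\|^2+\gamma^{-2}\|Y^*g\|^2 .$$

The left side is at most $\gamma^2\|d\|^2+\gamma^{-2}\|Y^*g\|^2+\epsilon\|g\|^2+\|\iota\|^2/\epsilon$. Hence $\|g\|^2\le\gamma^2\|d\|^2+\|\iota\|^2/\epsilon$, as required.

*Step 2: A dual measure.* Let $0<\gamma<\gamma^*$, so that (20) is infeasible. By the minimax theorem, there is a probability measure $\nu$ on $\mathbb R\cup\{\infty\}$ against which the left side of (20) has integral at most $1$, for all $(Y,\sigma,b)$. We may take $\nu$ symmetric, since the integrands are even. Setting $\sigma=0$ and scaling $Y$ gives

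$$\Big|\int qY\,d\nu\Big|\le\gamma^{-1}\|Y\|_{L_2(\nu)},\qquad Y\in\mathcal Y. \tag{21}$$

Taking $Y=(s+N)^{-r}$ with $N\to\infty$ shows that $\nu(\{\infty\})=0$. Letting $\sigma\to\infty$ and using (5) shows that $k(t)=\int\cos\omega t\,d\nu$ satisfies $\Lambda(k)\le a$.

*Step 3: The hidden parameter.* Let $\mathcal H$ be the real Hilbert space of functions $\phi\in L_2(\nu)$ with $\phi(-\omega)=\overline{\phi(\omega)}$. By (21) and the Riesz theorem, there is $\delta\in\mathcal H$ with $\|\delta\|\le1/\gamma$ and $\int(\delta-q)Y\,d\nu=0$ for all $Y\in\mathcal Y$. Define the continuous curves

$$g(t)=e^{j\omega t},\qquad\chi(t)=\frac{\delta(\omega)-q(j\omega)}{(1+j\omega)^r}\,e^{j\omega t}.$$

For $t'\le t$, take $Y=(1+s)^{-r}(1+(t-t')s/N)^{-N}$ and let $N\to\infty$. Dominated convergence gives $\chi(t')\perp g(t)$.

Let $z$ be the response to $\chi$ of the proper filter $(1+s)^r/q(s)$, started at rest at time $0$. Then $z(t')\perp g(t)$ for $t'\le t$. In the sense of distributions, $\theta=z+g$ satisfies

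$$q(\partial)\theta=(1+\partial)^r\chi+q(\partial)g=\delta e^{j\omega t}.$$

Thus $\theta\in C^r$, $\|d(t)\|\le1/\gamma$, $\|g(t)\|=1$, and $\langle g(t),g(t')\rangle=k(t-t')$.

It remains to make the inequality $\Lambda(k)\le a$ strict. Take a smooth $\psi$ of unit norm in $L_2(\mathbb R)$, supported in an interval of length $a/4$. Its autocorrelation has $\Lambda\le a/2$ by the Schur test. Replace $g$ by $\sqrt{1-\epsilon}\,g\oplus\sqrt\epsilon\,\psi(t-\cdot)$, and $z$ by $\sqrt{1-\epsilon}\,z\oplus0$. Now (12) holds, $\|g\|=1$, and $\|d\|^2\le\gamma^{-2}+O(\epsilon)$.

By Lemma 2, any matrix-free learner with gain $\gamma'$ satisfies

$$(1-\eta)^2t_f\le\gamma'^2\big(\gamma^{-2}+O(\epsilon)\big)t_f+M\|\xi(0)\|^2 .$$

Letting $t_f\to\infty$ and then $\eta,\epsilon\to0$ gives $\gamma'\ge\gamma$. Hence $\gamma'\ge\gamma^*$. ∎

**Remark 1.** For polynomial parameters, $q=s^r$ with $r$ fixed, the limit in the original time units satisfies

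$$\beta^*\sim\frac{3\rho}{rT}\qquad(\rho\to0).$$

Indeed, (13) gives $k_\vartheta(t)=1-c\beta|t|+O(\beta^2)$ uniformly on $\mathcal C_\beta$ for $|t|\le1$, where $c\beta=\vartheta(0)^2/(2\int_{-\infty}^0\vartheta_\beta^2)$. The $r$ orthonormal Laguerre functions all equal $\sqrt{2\beta}$ at the origin, so the largest $c$ is $r$. Since $\int_0^1\int_0^1|t-s|\,dt\,ds=1/3$, it follows that $\lambda_q(\beta)=1-r\beta/3+O(\beta^2)$. Thus neither momentum nor any other matrix-free device improves the linear dependence on $\rho$.

**Remark 2.** A delay-free law $\hat\theta=G(s)\Phi^\top(y-\Phi\hat\theta)$, with $G$ scalar, rational, strictly proper and containing $r$ integrators, has the form $\hat\theta=H(s)z$ with $H=G/(1+G)$. If $H$ has a pole to the right of $-\beta^*$, the law has a slow mode for $\Phi=I$. Otherwise Theorem 2(c) applies, because $h_*$ is not analytic on $(0,\infty)$. In the setting of Theorem 2, an optimal scalar LTI law therefore needs a delay, and its length equals the excitation window. The optimal law for linear parameters uses the two ingredients proposed by Yuan and Zhou, namely a delay and one first-order filter. Delay-free laws of high order may still come close to the optimum.

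**Remark 3.** By Theorem 1(a) and (c), a parameter model that can be learned by some method from every regressor satisfying (3) is learned exponentially by (6). Matrix-free operation therefore limits the speed of learning, but not the set of learnable models.

**Remark 4.** The lower bounds in Theorems 1(b) and 3 use $n=p$, with $p$ growing with the horizon. They do not exclude better performance in a fixed small dimension, with a single output, or for a particular regressor. They remain valid if each regressor must have a bounded derivative. To see this, multiply the regressors of both runs in Lemma 2 by a smooth scalar cutoff that vanishes on short neighborhoods of the switching times.

**Remark 5.** In (6) and (17), $z$ appears only under integrals. These laws therefore need the increments $\Phi^\top(dx-f\,dt)$ rather than $\dot x$. The estimate in Theorem 3 uses $y(t)$ itself.

## 4. Numerical Studies

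The values below are evaluations of the preceding formulas, not simulations.

### 4.1. Constant parameters

For $r=1$, the kernel in (17) is

$$b(s)=\frac{2}{a(1+a)}\Big[(1-s)\cos\kappa s+\frac{\sin\kappa(1-s)}{\kappa}\Big],\qquad0\le s\le1.$$

As $\rho\to0$, it tends to the triangular weight $2(1-s)$. Equation (16) gives the following rates.

| $\rho$ | 0.01 | 0.1 | 3/16 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| $\beta^*T$ | 0.0302 | 0.326 | 0.665 | 2.64 | 19.6 |

### 4.2. Linearly time-varying parameters

The example of Yuan and Zhou (2026) has $T=2$ s, $\bar\Phi=1$ and $\mu=3/8$, so $\rho=3/16$. Theorem 2 gives $\beta^*T\approx0.32$. The optimal law has a delay of $2$ s and a filter time constant of about $6.3$ s. It guarantees a rate of about $0.16\ \mathrm s^{-1}$ for every regressor with these constants.

Their simulation converges faster because its gains are tuned to one regressor. Consider instead the regressor whose only nonzero row is $(\cos t,\sin t)$. It has the same $T$ and $\bar\Phi$, and $\mu=1-\frac12\sin2>3/8$. With their gains $K=10I$ and $\Gamma=150I$, substituting a rotating error of size $e^{\lambda t}$ into their error equations gives the condition

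$$1+\frac{150}{\lambda+10}\operatorname{Re}\frac1{Q(\lambda+j)}=0,\qquad Q(s)=s-\frac{1-e^{-0.55s}}{0.55(1.1s+1)}.$$

The left side is continuous for $\lambda\ge0$, is about $-9.5$ at $\lambda=0$, and tends to $1$. It therefore has a positive root, and that tuning is unstable for this regressor. This is consistent with their theorem, whose small-gain condition must be checked for each regressor.

## 5. Conclusion

For noise-free data, this paper determined the best dimension-free convergence rate and $L_2$ tracking gain of matrix-free learning under persistent excitation. Scalar LTI laws approach both limits, so nonlinearity and time variation bring no worst-case improvement. For constant parameters, and for linear parameters with $\rho\le1-e^{-1/2}$, the optimal rate is attained by a unique scalar LTI law, whose delay equals the excitation window. The corresponding limits in a fixed dimension, with few outputs, or with measurement noise remain open.
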